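# A Note on Why No Tuning Makes the Gaussian Crammer–Singer Machine Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-class support vector machines penalize either the sum (Weston and Watkins) or the maximum (Crammer and Singer) of the margin violations. Neither loss is Fisher consistent, but the first machine is known to reach the Bayes risk with suitably tuned Gaussian kernels. It is shown that the second does not, even on problems with a density, where no ties occur. Wherever no class has a majority, it predicts a class of probability $\eta$ with asymptotic frequency at most $\eta/(1-\eta)$. This holds in every dimension, uniformly over a wide range of hyperparameters. If all classes are improbable, its accuracy is therefore essentially that of the nearest neighbor rule. For a three-class problem on the unit interval, its excess risk stays bounded away from zero simultaneously for all kernel widths and all regularization parameters.

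## 1 Introduction

Upper bounds on the risk of multi-class support vector machines (SVMs) are well developed (e.g., [1–3]). They leave open a question raised by Dogan, Glasmachers, and Igel [1]. Does theory favor penalizing the sum of the margin violations, as Weston and Watkins (WW) do [4], or their maximum, as Crammer and Singer (CS) do [5]? An answer needs a lower bound on the risk of one of the machines. Fisher consistency does not supply it. Both losses lack this property [6–8], and yet the WW machine is universally consistent in a particular hyperparameter regime [9].

In this note, we prove lower bounds for the classifier that the CS machine actually returns. They hold simultaneously for many, or all, hyperparameter values, and thus also after model selection. The next section fixes the setting. Section 3 proves the main result, a bound on how often the machine predicts each class. Section 4 gives a problem on which every choice of hyperparameters fails, and compares the two machines.

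## 2 Multi-class SVMs with Gaussian Kernels

Let $X=[0,1]^D$ and $Y=\{1,\dots,d\}$. The training points $(x_1,y_1),\dots,(x_\ell,y_\ell)$ are drawn i.i.d. from $P$. We write $\eta_c(x)=P(y=c\mid x)$, and $\eta_{(1)}\ge\eta_{(2)}$ for the two largest of these values. The risk is $\mathcal R(h)=P(h(x)\ne y)$ and the Bayes risk is $\mathcal R^*$. The region without a majority class is
$$U=\{x\in X\mid \eta_{(1)}(x)\le 1/2\}.$$
The volume of a set $A$ is $|A|$. A statement holds *with high probability* (w.h.p.) if it holds on an event whose probability tends to one as $\ell\to\infty$. The letter $K$ denotes constants that depend only on $D$ and may change from line to line.

Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $k_\sigma(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$ on $\mathbb R^D$. Both machines minimize
$$\frac12\sum_{c=1}^d\|f_c\|^2+C\sum_{i=1}^\ell L(f(x_i),y_i)\tag{1}$$
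over $f\in\mathcal H_\sigma^d$ and predict $\arg\max_c f_c(x)$. As in [5], there are no offsets. The WW machine uses the first and the CS machine the second of the losses
$$L^{\rm sum}(v,y)=\sum_{c\ne y}\Big(1-\frac{v_y-v_c}2\Big)_+,\qquad L^{\max}(v,y)=\max_{c\ne y}\Big(1-\frac{v_y-v_c}2\Big)_+ .$$
Until Section 4.2, $f$ and $h$ denote the CS solution and its classifier. Class $c$ *wins* at $x$ if $f_c(x)>f_{c'}(x)$ for all $c'\neq c$.

Let $\mathcal A_y$ be the convex hull of $0$ and the differences $\mathbf e_y-\mathbf e_c$, $c\ne y$, of unit vectors. Then $L^{\max}(v,y)=\max_{\alpha\in\mathcal A_y}(\alpha_y-\frac12\langle\alpha,v\rangle)$. The optimality condition of (1) reads
$$f=\frac C2\sum_{i=1}^\ell\alpha_i\,k_\sigma(x_i,\cdot),\tag{2}$$
where $\alpha_i\in\mathcal A_{y_i}$ attains this maximum for $v=f(x_i)$. We use three facts.

- **(F1)** We have $\alpha_{ic}\le\mathbf 1_{(y_i=c)}$. If $y_i\ne c$ and $c$ wins at $x_i$, then $\alpha_{ic}=-1$.
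- **(F2)** For $c\neq c'$, the function $g=(f_c-f_{c'})/C$ equals $\sum_ib_ik_\sigma(x_i,\cdot)$ with $b_i=(\alpha_{ic}-\alpha_{ic'})/2\in[-1,1]$. If $y_i=c$, then $b_i\ge0$, and moreover $b_i\ge1/2$ or $g(x_i)\ge2/C$, according to whether the loss is positive or zero. If $y_i\ne c$ and $b_i>0$, then $\alpha_{ic'}<0$, so $y_i\ne c'$ and $g(x_i)\le0$.
- **(F3)** Comparison with the zero function gives $\sum_c\|f_c\|^2\le2C\ell$ and $\sum_iL^{\max}(f(x_i),y_i)\le\ell$.

On $U$, the conditional expectation of $L^{\max}$ is minimized by $v=0$ [6, 7]. If all inputs coincide and no label has a majority, then $f=0$, and success or failure is a matter of tie-breaking. With a density the situation is different. Once class $c$ occurs in the sample, (F2) shows that $f_c-f_{c'}$ is almost surely a non-zero analytic function, so ties have probability zero. The decisions are then made by the signs of very small functions, about which the minimizer $v=0$ says nothing.

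## 3 Bounding the Prediction Frequencies

The argument has two parts. Without a majority class, the coefficients $\alpha_{ic}$ must average to nearly zero. By (F1), the false alarms for a class on the training set then cannot substantially outnumber its examples.

The harder part is to transfer this to test points. Margin bounds do not help because the margins vanish, and the span of the kernel functions shatters the sample. We show instead that one training point unusually far from all others forces the solution to behave like a polynomial of low degree in a large neighborhood.

**Assumption 1** *The distribution has a joint density with $0<p_0\le p(x,c)$ and $\sum_c p(x,c)\le p_1$ for all $x\in X$ and $c\in Y$.*

**Theorem 1** *Under Assumption 1, let $A\subset U$ be measurable, $c\in Y$, and $\varepsilon>0$. There is $\delta>0$ such that w.h.p.*
$$P\big(x\in A,\ h(x)=c,\ y\ne c\big)\le P\big(x\in A,\ y=c\big)+\varepsilon$$
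*holds simultaneously for all $C,\sigma>0$ that satisfy*
$$\log(2+C)\le\delta\min\{\ell^{1/D},\ \sigma^2\ell^{2/D}\}\tag{3}$$
*and*
$$\sigma\le\delta\quad\text{or}\quad C\ell\ge(2+\sigma)^{1/\delta}.\tag{4}$$
*If $\eta_{(1)}<1/2$ everywhere, condition (4) can be omitted.*

Condition (3) eventually holds if $C$ is bounded and $\ell\sigma^D\to\infty$. It also holds if $C$ grows polynomially and $\sigma\ge\ell^{-\gamma}$ with $\gamma<1/D$. Condition (4) covers shrinking kernels as well as a fixed kernel with $C\ell\to\infty$. The proof follows after four lemmas.

### 3.1 Isolated Points

For $s>0$ let
$$\psi_s(v)=\prod_{t=1}^D\min\{1,(s/v_t)^2\},\qquad\text{so that}\quad\int_{\mathbb R^D}\psi_s=(4s)^D.$$
A training point $x_j$ is *$s$-isolated* if $\sum_{i\ne j}\psi_s(x_i-x_j)\le1/4$. It then has distance more than $s$ from all other training points in the maximum norm.

**Lemma 1** *Let the inputs have a density of at most $p_1$ on $\mathbb R^D$, and let $p(x,c)\ge p_0>0$ on $[0,1]^D$. For $L,\varepsilon>0$ there is $M\ge1$, depending only on $L,\varepsilon,D,p_0,p_1$, such that the following holds w.h.p. Among the dyadic subcubes of $[0,1]^D$ with side in $[M\ell^{-1/D},2M\ell^{-1/D})$, all but a fraction $\varepsilon$ contain an $L\ell^{-1/D}$-isolated point of class $c$.*

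*Proof.* Put $s=L\ell^{-1/D}$ and, for each cube $Q$,
$$\Phi_j=\mathbf 1_{(y_j=c)}\Big(1-4\sum_{i\ne j}\psi_s(x_i-x_j)\Big)_+,\qquad Z_Q=\sum_{j:\,x_j\in Q}\Phi_j .$$
If $Z_Q>0$, then $Q$ contains a point as required.

Choose $H$ with $2p_1\int_{\|v\|_\infty>H}\psi_L\le1/8$, and let $\ell$ be large. Given $(x_j,y_j)$, no other point lies within $H\ell^{-1/D}$ of $x_j$ in the maximum norm with probability at least $\frac12\exp(-p_1(2H)^D)$. Conditionally on this event, the other points have density at most $2p_1$, and the sum in $\Phi_j$ has mean at most $1/8$. Hence $\mathbb EZ_Q\ge\kappa\ell|Q|$, where $\kappa>0$ does not depend on $M$.

Deleting point $i$ changes $\Phi_j$, $j\ne i$, by at most $4\psi_s(x_i-x_j)$, and only if $x_j$ is isolated after the deletion. Such points are $s$-separated, so these changes sum to at most $K$. Thus $Z_Q$ changes by at most $K$, and its absolute change has mean at most $p_1|Q|(1+4p_1(4L)^D)$. The Efron–Stein inequality [10] gives $\operatorname{Var}Z_Q\le\kappa'\ell|Q|$ with $\kappa'$ independent of $M$.

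Since $\ell|Q|\ge M^D$, Chebyshev's inequality yields $\mathbb E\min\{1,Z_Q\}\ge1-\varepsilon/2$ for large $M$. Finally, $\sum_Q\min\{1,Z_Q\}$ has differences bounded by $K$, and the number of cubes is of order $\ell$. McDiarmid's inequality [10] completes the proof. □

Given $s\le1$ and $\sigma\ge s/2$, let $n$ be the least odd integer with $n\ge\min\{1/s,\,4\sigma^2/s^2\}$, and let $r=\min\{1,\,2\sigma\sqrt n\}$. We call $n$ the *degree* and $r$ the *radius* belonging to $s$. The degree is at most three times the minimum that defines it, and therefore
$$r\le ns\le3r.\tag{5}$$

**Lemma 2** *Let $g=\sum_ib_ik_\sigma(x_i,\cdot)$ with $x_i\in X$ and $|b_i|\le1$. Let $x_j$ be $s$-isolated, and suppose that $|b_j|\ge1/2$ or $|g(x_j)|\ge e^{-n}$. Put $W=x_j+[-r,r]^D$. There is a number $\Gamma>0$, with $\Gamma\ge e^{-Kn}$ if $r<1$, such that the following holds.*

*(a) For every $\varepsilon>0$ there are an integer $\Lambda$ depending only on $\varepsilon$ and $D$, a polynomial $\pi$ of degree at most $\Lambda n$, and a set $W'$ with $|W'|\le\varepsilon r^D$ with these properties. On $W$, $\pi>0$ implies $g>0$. On $W\setminus W'$, the signs of $\pi$ and $g$ agree and $|g|\ge\Gamma e^{-\Lambda^2n}$.*

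*(b) If $D=1$, then $|g(z)|\le\Gamma e^{Kn}$ for all complex $z$ with $|z-x_j|\le5r$, and $g$ has at most $Kn$ zeros in $W$.*

*Proof.* Put $z_i=(x_i-x_j)/r$, $\tau=r^2/\sigma^2\le4n$, and $\omega_i=e^{-\tau\|z_i\|^2/2}$. Either $r<1$ and $\tau=4n$, or $r=1$ and $\|z_i\|_\infty\le1$ for all $i$. Since $r/n\le s$, isolation gives
$$\sum_{i\ne j}\psi_{1/n}(z_i)\le1/4.\tag{6}$$
In multi-index notation, let
$$G(u)=e^{\tau\|u\|^2/2}g(x_j+ru)=\sum_ib_i\omega_ie^{\tau\langle u,z_i\rangle}=\sum_\beta\frac{\tau^{|\beta|}M_\beta}{\beta!}u^\beta,\qquad M_\beta=\sum_ib_i\omega_iz_i^\beta .$$
Let $\Gamma_m$ be the sum of the absolute values of the coefficients of degree $m$, and let $\Gamma=\max_m\Gamma_m$. We claim that
$$\Gamma_m\le\Gamma\,(Kn/m)^{m/2}\qquad\text{for all }m\ge1.\tag{7}$$

We first bound $\Gamma$ from below. With the Chebyshev polynomial $T_n$, let $q(t)=(T_n(t)/(nt))^2$. As $n$ is odd, this is a polynomial with $q(0)=1$. Its absolute coefficients sum to at most $(1+\sqrt2)^{2n}\le6^n$. For $|t|\le1$ we have $q(t)\le\min\{1,(nt)^{-2}\}$. For $|t|>1$ we have
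$$q(t)e^{-2nt^2}\le(2|t|)^{2n}e^{-2nt^2}(nt)^{-2}\le(nt)^{-2}.$$
In both cases for $r$, the product $\bar q(z)=\prod_tq(z_t)$ thus satisfies $0\le\omega_i\bar q(z_i)\le\psi_{1/n}(z_i)$.

If $|b_j|\ge1/2$, then (6) gives $|\sum_ib_i\omega_i\bar q(z_i)|\ge1/4$. Hence $|M_\beta|\ge6^{-Dn}/4$ for some $\beta$ of degree $m_0\le2Dn$. If instead $|g(x_j)|\ge e^{-n}$, the same holds with $\beta=0$. Therefore
$$\Gamma\ge\frac{6^{-Dn}}4\,\frac{\tau^{m_0}}{m_0!},\qquad\text{while}\qquad\Gamma_m\le\frac{\tau^m}{m!}\sum_i\omega_i\|z_i\|_1^m$$
by the multinomial theorem. It suffices to prove (7) for $m\ge24Dn$.

If $r=1$, then $\psi_{1/n}(z_i)\ge n^{-2D}$, so (6) gives $\ell\le2n^{2D}$. Since $m-m_0\ge m/2$,
$$\frac{\Gamma_m}\Gamma\le K^m\frac{\tau^{m-m_0}}{(m-m_0)!}\le K^m\Big(\frac{24n}m\Big)^{m/2}.$$
If $r<1$, then $\tau^{m_0}/m_0!\ge D^{-2Dn}$, so $\Gamma\ge e^{-Kn}$. Furthermore,
$$\omega_i\|z_i\|_1^m\le e^{-n\|z_i\|^2}(Dm/n)^{m/2}\le n^D\psi_{1/n}(z_i)\,(Dm/n)^{m/2}.$$
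With (6) this yields $\Gamma_m\le2n^D(144Dn/m)^{m/2}$. So (7) holds in both cases. Let $K_0\geq1$ denote its constant.

(a) We use the Remez inequality of Brudnyi and Ganzburg [11]. A polynomial $\phi$ of degree at most $N$ satisfies
$$\sup_{[-1,1]^D}|\phi|\le\big(4D\,2^D/|E|\big)^N\sup_E|\phi|$$
for every $E\subset[-1,1]^D$ of positive volume. Expanding $\phi$ in products of Chebyshev polynomials shows that its absolute coefficients sum to at most $K^N\sup_{[-1,1]^D}|\phi|$.

Let $\Lambda\ge4K_0$ and $N=\Lambda n$. Let $G_N$ be the Taylor polynomial of $G$ of degree $N$, and put $\rho=\Gamma(K_0/\Lambda)^{N/2}$. By (7), $|G-G_N|\le\rho$ on $[-1,1]^D$, and the maximum $\Gamma$ is attained at a degree below $N$. For $E=\{u\in[-1,1]^D\mid |G_N(u)|\le2\rho\}$ we obtain $\Gamma\le2\rho\,(K/|E|)^N$. Hence $|E|\le K\Lambda^{-1/2}$, which is at most $\varepsilon$ for large $\Lambda$.

Take $\pi(x_j+ru)=G_N(u)-\rho$ and $W'=x_j+rE$. The assertions on signs follow. On $W\setminus W'$ we have $|g|\ge\rho e^{-2Dn}\ge\Gamma e^{-\Lambda^2n}$ for large $\Lambda$.

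(b) Summing (7) gives $|G(u)|\le\Gamma e^{Kn}$ for complex $|u|\le5$, and hence the bound on $g$. By Cauchy's estimate, $|G(u_0)|\ge\Gamma$ for some $|u_0|\le1$. Jensen's formula for the discs of radius 2 and 4 around $u_0$ bounds the number of zeros. □

### 3.2 From Training Points to Test Points

**Lemma 3** *Under Assumption 1, let $A\subset X$ be measurable, $c\in Y$, and $\varepsilon>0$. There is $\delta>0$ such that w.h.p., for all $C,\sigma$ satisfying (3),*
$$P\big(x\in A,\ h(x)=c,\ y\ne c\big)\le\frac1\ell\,\#\{i\mid x_i\in A,\ c\text{ wins at }x_i,\ y_i\ne c\}+\varepsilon .$$

*Proof.* The constants are chosen in the following order. Put $\varepsilon'=\varepsilon/(2^{D+1}dp_1)$ and take $\Lambda$ from Lemma 2(a) for $\varepsilon'$. Then take $L\ge1$ large, as specified below, and $M$ from Lemma 1 for $L$ and $\varepsilon'$. Finally take $\delta$ small.

Let $s=L\ell^{-1/D}$. By (3), $\min\{1/s,4\sigma^2/s^2\}\ge\log(2+C)/(\delta L^2)$. For small $\delta$, the degree and radius belonging to $s$ are therefore defined, $2/C\ge e^{-n}$, and $r\ge4M\ell^{-1/D}$ by (5).

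Partition $X$ into dyadic cubes of side $r'\in(r/2,r]$. They are unions of the cubes of Lemma 1. So those without an $s$-isolated point of class $c$ have total volume at most $\varepsilon'$. In each remaining cube, (F2) allows us to apply Lemma 2(a) to every $(f_c-f_{c'})/C$. We obtain piecewise polynomials $\pi_{c'}$, which we set to zero on the excluded cubes.

Class $c$ wins throughout $E=\{x\mid\pi_{c'}(x)>0\text{ for all }c'\ne c\}$. The set $\{h=c\}\setminus E$ has volume at most $\varepsilon'+(d-1)2^D\varepsilon'$, and so probability at most $\varepsilon/2$.

By (5), the pieces have degree at most $6\Lambda r'/s$. For a given $r'$, all $\pi_{c'}$ thus lie in a fixed linear space of dimension at most
$$(r')^{-D}(1+6\Lambda r'/s)^D\le\nu\ell,\qquad\nu=(12\Lambda/L)^D.$$
By Sauer's lemma and the Vapnik–Chervonenkis inequality [12], the empirical and true probabilities of all possible sets $(A\cap E)\times(Y\setminus\{c\})$ differ by at most $\varepsilon/2$, except with probability
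$$8\,(e/\nu)^{(d-1)\nu\ell}\exp(-\ell\varepsilon^2/128).$$
For large $L$ this is exponentially small in $\ell$. A union bound over the $O(\log\ell)$ values of $r'$ finishes the proof. None of the events used depends on $C$ or $\sigma$. □

### 3.3 Balance of the Coefficients

**Lemma 4** *Under Assumption 1, let $A\subset U$ be measurable and contained in a cube of side $a$, and let $\varepsilon>0$. There is $\delta>0$ such that w.h.p.*
$$\Big|\frac1\ell\sum_{i:\,x_i\in A}\alpha_{ic}\Big|\le\sqrt{\frac{(3a)^D}{\ell\sigma^D}}+\varepsilon$$
*for all $c$ and all $C,\sigma$ satisfying $\sigma\ge\varepsilon\ell^{-1/D}$ and (4). If $\eta_{(1)}<1/2$ everywhere, (4) can be omitted.*

*Proof. Narrow kernels.* For $x\in U$, cut a circle of length one into arcs of lengths $\eta_c(x)$. Pick a uniform point of arc $y$, let $y'$ be the arc containing its antipode, and put $\xi(x,y)=\mathbb E(\mathbf e_y-\mathbf e_{y'})$. No arc is longer than $1/2$, so $y'\ne y$ almost surely. Hence $\xi(x,y)\in\mathcal A_y$, its $y$-th component is 1, and $\sum_y\eta_y(x)\xi(x,y)=0$.

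Write $\xi_i=\xi(x_i,y_i)$. The maximizing property of $\alpha_i$ gives $\langle\alpha_i-\xi_i,f(x_i)\rangle\le0$ for $x_i\in A$. Put
$$w=\frac1\ell\sum_{x_i\in A}\alpha_ik_\sigma(x_i,\cdot),\qquad w'=\frac1\ell\sum_{x_i\in A}\xi_ik_\sigma(x_i,\cdot),\qquad T=\frac1{\ell^2}\sum_{x_i\in A,\,x_j\notin A}k_\sigma(x_i,x_j).$$
Summing the inequalities and inserting (2) yields $\|w\|^2\le\langle w,w'\rangle+4T$. Thus
$$\|w\|^2\le\|w'\|^2+8T\le\frac2\ell+\sigma^DV(\sigma),$$
where
$$V(\sigma)=\frac1{\ell^2}\sum_{i\ne j}\Big(\langle\xi_i,\xi_j\rangle\mathbf 1_{(x_i,x_j\in A)}+8\cdot\mathbf 1_{(x_i\in A,\,x_j\notin A)}\Big)\frac{k_\sigma(x_i,x_j)}{\sigma^D}.$$
The terms involving $\xi$ have mean zero. Therefore
$$\mathbb EV(\sigma)\le8p_1^2\int e^{-\|v\|^2/2}\,|A\setminus(A-\sigma v)|\,\mathrm dv,$$
which tends to zero with $\sigma$ by continuity of translation in $L^1$.

Both $V(\sigma)$ and $\sigma V'(\sigma)$ are U-statistics of order two, up to normalization. Their summands have bounded conditional first moments and second moments $O(\sigma^{-D})$. Their variances are therefore $O(\ell^{-1}+\ell^{-2}\sigma^{-D})=O(1/\ell)$. Integrating the derivative over $\sigma\in[\varepsilon\ell^{-1/D},1]$ gives $\mathbb E\sup_\sigma|V-\mathbb EV|=O(\ell^{-1/2}\log\ell)$.

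Let $A'$ be the cube of side $3a$ concentric with the one containing $A$. The function $\chi=(2\pi\sigma^2)^{-D/2}\int_{A'}k_\sigma(t,\cdot)\,\mathrm dt$ satisfies $\|\chi\|^2\le(3a)^D(2\pi\sigma^2)^{-D/2}$, and it tends to 1 uniformly on $A$ as $\sigma\to0$. By the Cauchy–Schwarz inequality,
$$\Big|\frac1\ell\sum_{x_i\in A}\alpha_{ic}\chi(x_i)\Big|^2=|\langle w_c,\chi\rangle|^2\le(3a)^D\Big(\frac1{\ell\sigma^D}+V(\sigma)_+\Big).$$
This proves the claim for all $C$ and all admissible $\sigma$ up to some constant $\sigma_1\in(0,1]$.

*Wide kernels.* Let $\sigma\ge\sigma_1$ and define the vectors $M_\beta=\frac1\ell\sum_i\alpha_ie^{-\|x_i\|^2/(2\sigma^2)}x_i^\beta$. Then $\|M_\beta\|\le\sqrt2$, and
$$f(x)=\frac{C\ell}2e^{-\frac{\|x\|^2}{2\sigma^2}}\sum_\beta\frac{M_\beta\,x^\beta}{\sigma^{2|\beta|}\beta!},\qquad\sum_c\|f_c\|^2=\frac{(C\ell)^2}4\sum_\beta\frac{\|M_\beta\|^2}{\sigma^{2|\beta|}\beta!}.\tag{8}$$
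Fix a polynomial $\phi$ with $\mathbb E|\phi-\mathbf 1_A|<\varepsilon/2$. W.h.p. the empirical mean obeys the same bound.

Suppose that the left side in the lemma exceeds $\varepsilon$. Then $|\frac1\ell\sum_i\alpha_{ic}\phi(x_i)|>\varepsilon/2$. The Taylor coefficients of $\phi(x)e^{\|x\|^2/(2\sigma^2)}$ are dominated by one summable sequence for all $\sigma\ge\sigma_1$. Hence $\|M_\beta\|\ge\varepsilon_1$ for some $|\beta|\le m_1$, where $\varepsilon_1>0$ and $m_1$ depend only on $\phi,\varepsilon,\sigma_1$. By (8) and (F3),
$$C\ell\le8\,m_1!\,(2+\sigma)^{2m_1}/\varepsilon_1^2 .$$
This contradicts (4) for small $\delta<\sigma_1$.

Now let $\eta_{(1)}<1/2$ everywhere, and do not assume (4). Divide the power series in (8) by the largest norm of its coefficients. For $|\gamma|\ge m_1$, the coefficient of $x^\gamma$ then has norm at most $\sqrt2\,m_1!\,\sigma_1^{-2|\gamma|}/(\varepsilon_1\gamma!)$, which is summable. So $f$ is a positive multiple of an element of a fixed compact set $\mathcal K\subset C(X,\mathbb R^d)$. The elements of $\mathcal K$ are non-zero, and their components sum to zero.

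Consider the margin $m(v,y)=v_y-\max_{c\ne y}v_c$. If $v_c$ is the largest and $v_{c'}$ the second largest component of $v$, then
$$\sum_y\eta_y\,m(v,y)=(2\eta_c-1)(v_c-v_{c'})-\sum_{y\ne c}\eta_y(v_{c'}-v_y).$$
This is negative unless $v$ is constant. The expected margin thus has a negative maximum on $\mathcal K$. By compactness and the law of large numbers, w.h.p. the mean empirical margin is negative on all of $\mathcal K$. But $L^{\max}\ge1-m/2$ and (F3) show that it is non-negative for $f$, a contradiction. □

*Proof of Theorem 1.* By (F1),
$$\#\{i\mid x_i\in A,\ c\text{ wins at }x_i,\ y_i\ne c\}\le\#\{i\mid x_i\in A,\ y_i=c\}-\sum_{x_i\in A}\alpha_{ic}.$$
Divide by $\ell$. Apply Lemma 3 on the left, and the law of large numbers and Lemma 4 with $a=1$ on the right, each with accuracy $\varepsilon/4$. By (3), $\ell\sigma^D\ge(\delta^{-1}\log2)^{D/2}$. For small $\delta$, Lemma 4 is therefore applicable and its square root is at most $\varepsilon/4$. □

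### 3.4 Consequences for the Risk

Define
$$\Delta=\mathbb E\Big[\mathbf 1_U\,(\eta_{(1)}-\eta_{(2)})\,\frac{1-2\eta_{(1)}}{1-\eta_{(1)}}\Big],\qquad \mathcal R_{\rm NN}=1-\mathbb E\sum_c\eta_c^2 .$$
The second quantity is the asymptotic risk of the nearest neighbor rule [13].

**Corollary 1** *Under Assumption 1, for every $\varepsilon>0$ there is $\delta>0$ such that the following holds w.h.p. For all $C,\sigma$ satisfying (3) and (4),*
$$\mathcal R(h)\ge\mathcal R^*+\Delta-\varepsilon .$$
*Condition (4) can be omitted if $\eta_{(1)}<1/2$ everywhere. If $\eta_{(1)}\le\bar\eta<1/2$ everywhere, then under (3) also*
$$(1-\bar\eta)(1-\mathcal R_{\rm NN})-\varepsilon\le1-\mathcal R(h)\le\frac{1-\mathcal R_{\rm NN}}{1-\bar\eta}+\varepsilon .$$

*Proof.* Let $\varphi\ge0$ be bounded, measurable, and zero outside $U$. Approximate $\varphi/(1-\eta_c)$ uniformly by a non-negative simple function. Applying Theorem 1 to its finitely many level sets gives
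$$\mathbb E\big[\varphi\,\mathbf 1_{(h=c)}\big]\le\mathbb E\Big[\varphi\,\frac{\eta_c}{1-\eta_c}\Big]+\frac\varepsilon d.\tag{9}$$
We sum (9) over $c$ for three choices of $\varphi$. The choice $\mathbf 1_U(\eta_{(1)}-\eta_{(2)})\mathbf 1_{(\eta_c=\eta_{(1)})}$ gives the first claim. The choice $\eta_c$ gives the upper bound on $1-\mathcal R(h)$. The choice $\bar\eta-\eta_c$ gives the lower bound, because $(\bar\eta-\eta_c)\eta_c/(1-\eta_c)\le\bar\eta\,\eta_c-(1-\bar\eta)\eta_c^2$. □

Inequality (9) is the precise form of the frequency bound stated in the abstract. For bounded $C$, the restriction on the kernel width can be removed.

**Corollary 2** *Under Assumption 1, let $\eta_{(1)}<1/2$ everywhere and $P(\eta_{(1)}>\eta_{(2)})>0$. For every $C_0$ there is $\varepsilon>0$ such that w.h.p. $\mathcal R(h)\ge\mathcal R^*+\varepsilon$ for all $\sigma>0$ and all $C\le C_0$.*

*Proof.* Since $\Delta>0$, Corollary 1 covers $\sigma\ge M_0\ell^{-1/D}$ for some constant $M_0$. Let $\sigma$ be smaller. Fix a set $A$ of positive volume on which one class $c$ is more probable than all others by a fixed amount. Fix $c'\ne c$ and put $g=(f_{c'}-f_c)/C$.

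Let $x_j$ be an $s$-isolated point of class $c'$, where $s=L\ell^{-1/D}$ and $L\ge4$. For $\|x-x_j\|\le\ell^{-1/D}$ and $i\ne j$,
$$\frac{k_\sigma(x_i,x)}{k_\sigma(x_j,x)}\le e^{-\|x_i-x_j\|^2/(4\sigma^2)}\le\kappa\,\psi_s(x_i-x_j),\qquad\kappa=\sup_{t\ge1}t^{2D}e^{-t^2L^2/(4M_0^2)}.$$
So $g(x)/k_\sigma(x_j,x)$ is within $\kappa$ of $b_j$. Choose $L$ such that $\kappa<\min\{1/2,1/C_0\}$. By (F2), $b_j\ge\min\{1/2,\,2/C_0-\kappa\}>\kappa$. Hence $g(x)>0$ and $h(x)\ne c$.

Apply Lemma 1 with the fraction $|A|/2$. In each cube containing such a point $x_j$, we have $h\ne c$ on a fixed fraction $\kappa'>0$ of the cube. By Lebesgue's density theorem, the cubes of which $A$ fills a fraction of at least $1-\kappa'/2$ have total volume tending to $|A|$. So $h\ne c$ on a part of $A$ of volume at least $\kappa'|A|/4-o(1)$. □

## 4 Example: A Problem on Which All Hyperparameters Fail

The results so far exclude values of $C$ so large that the machine may fit individual labels. This regime cannot simply be dismissed, since for some kernels interpolating methods are consistent [14]. This section closes the gap for a simple problem and then compares the two machines.

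### 4.1 Three Classes on the Unit Interval

Let $D=1$, $\mu=10^{-3}$, and $0<a\le\mu$. The input distribution $P_X$ spreads mass $\mu$ uniformly over $A=[0,a]$ and the remaining mass uniformly over $B=(a,1]$. Its density on $B$ is at most 1. The label is independent of the input and equals $1,2,3$ with probabilities $0.4,\,0.3,\,0.3$. The Bayes classifier is constant, and the excess risk is $0.1\cdot P_X(h\ne1)$.

**Theorem 2** *If $a$ is sufficiently small, there is $\varepsilon>0$ such that w.h.p.*
$$\inf_{C>0,\ \sigma>0}\mathcal R(h)\ge\mathcal R^*+\varepsilon .$$

The idea is that a nearly optimal solution cannot fit all labels in the sparse region $B$. This limits its flexibility so much that it cannot resolve the dense region $A$, where the argument of Section 3 applies.

*Proof.* The constants $K$ do not depend on $a$. Suppose that the claim fails. We use countably many events that hold w.h.p. By a diagonal choice, there is a sequence of samples with $\ell\to\infty$ along which each of these events eventually holds, together with hyperparameters for which $P_X(h\ne1)\to0$. We argue along this sequence.

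Fix $c\in\{2,3\}$ and let $g=(f_1-f_c)/C=\sum_ib_ik_\sigma(x_i,\cdot)$. Since $g$ is analytic and non-zero, $P_X(g\le0)\to0$.

The training points cut $[0,1]$ into $\ell+1$ open *gaps*, whose $P_X$-masses are uniform spacings. For each rational $t>0$, the fraction of gaps of mass at most $t/\ell$ tends to $1-e^{-t}<t$. Hence, eventually,
$$\text{a set of mass at most }t^2\text{ contains at most }2t\ell\text{ gaps.}\tag{10}$$

*Step 1: counting zeros.* For $\lambda\ge0$ let $\tilde g=g-\lambda\sum_{i:\,y_i=c}k_\sigma(x_i,\cdot)$. Up to a positive factor, this is a sum of real exponentials. By Descartes' rule [15, Part V, Problem 77], unless $\tilde g=0$, its real zeros counted with multiplicity are at most as many as the sign changes of its coefficients, ordered by $x_i$.

Let $J=\{i\mid y_i\ne1,\ b_i>0\}$ and $I=\{i\mid y_i=c,\ \tilde g(x_i)\le0\}$. By (F2), these sets are disjoint and $\tilde g(x_i)\le0$ for $i\in J$. The points of class 1 have non-negative coefficients and form $(0.24+o(1))\ell$ maximal runs. So there are at most $2(0.24+o(1))\ell+2\,\#J$ sign changes.

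Let $\theta\ell$ be the number of gaps on which $\tilde g\le0$ throughout. In each other gap choose one point with $\tilde g>0$. For all but $2\theta\ell$ indices $i\in I\cup J$, both gaps adjacent to $x_i$ contain a chosen point, and at least two zeros lie between these points. Comparing the two counts gives
$$\#I\le(0.24+2\theta+o(1))\,\ell.\tag{11}$$
This bound is trivial if $\tilde g=0$.

For $\lambda=0$, (10) gives $\theta\to0$. Thus at least $(0.06-o(1))\ell$ points of class $c$ have $g(x_j)>0$. By (F2), applied to $-g$, they have $b_j\le-1/2$.

For $\lambda=2\ell/C$, (F3) shows that $I$ contains all points of class $c$, so (11) gives $\theta\ge0.03-o(1)$. More than $0.028\ell$ of these gaps lie in $B$, and by (10) their mass exceeds $0.014^2$. On them $Cg\le2\ell^2$. Removing the set $\{g\le0\}$ leaves a set $E\subset B$ with
$$|E|\ge10^{-4}\qquad\text{and}\qquad|Cg|\le2\ell^2\ \text{ on }E.\tag{12}$$

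*Step 2: bounds on $\sigma$, $C$, and $g$.* Put $s_0=10^{-3}/\ell$. The quantity $\frac1\ell\sum_{j:\,x_j>2a}\sum_{i\ne j}\psi_{s_0}(x_i-x_j)$ has mean at most $0.004+o(1)$ and variance $O(1/\ell)$. So at most $(0.018+o(1))\ell$ points lie in $[0,2a]$ or fail to be $s_0$-isolated. By Step 1, at least $0.04\ell$ points are $s_0$-isolated and satisfy $b_j\le-1/2$ and $g(x_j)>0$. Call them *marked*.

If $\sigma\le s_0$, then $k_\sigma(x_i,x_j)\le\psi_{s_0}(x_i-x_j)$, and a marked point would have $g(x_j)\le-1/4$. Hence
$$\sigma\ell>10^{-3}.\tag{13}$$
Let $n_0$ and $r_0$ be the degree and radius belonging to $s_0$. Lemma 2 applies at every marked point. We claim that
$$C\le e^{Kn_0}\quad\text{if }r_0<1,\tag{14}$$
$$|Cg(z)|\le\ell^2e^{Kn_0}\quad\text{for complex }z\text{ within distance }r_0\text{ of }[0,1].\tag{15}$$

Let $r_0<1$. By Lemma 2(a) with $\varepsilon=1$, we have $|g|\ge e^{-Kn_0}$ on at least half of each marked interval $[x_j-r_0,x_j+r_0]$. The marked points are $s_0$-separated, so a real number lies in at most $3r_0/s_0$ of these intervals. It follows that $\int_{\mathbb R}g^2\ge e^{-Kn_0}$. On the other hand, the Fourier transform of the kernel is at most $\sqrt{2\pi}\sigma$, so (F3) gives
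$$\int_{\mathbb R}g^2\le\sqrt{2\pi}\,\sigma\|g\|^2\le11\,\sigma\ell/C .$$
As $\sigma\ell\le n_0$ by (5), this proves (14). Then (15) follows from $|k_\sigma(x_i,z)|\le e^{r_0^2/(2\sigma^2)}=e^{2n_0}$.

Let $r_0=1$. Apply Lemma 2(a) at one marked point with $\varepsilon=10^{-5}$. By (12), some point of $E$ lies in $W\setminus W'$, so $C\Gamma\le\ell^2e^{Kn_0}$. Lemma 2(b) now gives (15).

*Step 3: few zeros in $A$.* Put $\zeta=\mu/100$. Call an interval $W\subset A$ *tame* if $g$ has at most $\zeta\ell|W|/a$ zeros in it. We show that finitely many tame intervals cover $A$, except for at most $\zeta^2\ell$ intervals of total mass at most $\zeta^2\mu$. Let $L=3K/\zeta$ with the constant $K$ of Lemma 2(b). Passing to a subsequence leaves two cases.

First, let $\sigma^2\ell\to0$. Then $r_0\to0$, and (14) gives $\log C\le K\sigma^2\ell^2$. Take $s=La/\ell$, which is below $\sigma$ for small $a$ by (13). Its degree and radius eventually satisfy
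$$n\ge\frac{4\sigma^2\ell^2}{L^2a^2},\qquad\frac{10^{-6}}{La\ell}\le r\le a .$$
For small $a$ we get $2/C\ge e^{-n}$. By (F2), Lemma 2 then applies at every $s$-isolated point $x_j\in A$ of class 1. By Lemma 2(b) and (5), the interval $A\cap[x_j-r,x_j+r]$ contains at most $\zeta\ell r/a$ zeros, so it is tame.

The rescaled inputs $x_i/a$ have a density that is at most $\mu$ everywhere and equals $\mu$ on $[0,1]$. Lemma 1, applied to them with the fraction $\zeta^2$, therefore provides an $M$ that does not depend on $a$. For small $a$ we have $r\ge2Ma/\ell$. So the tame intervals cover all but the exceptional cubes of Lemma 1, as required.

Second, let $\sigma^2\ell$ be bounded away from zero. Take $s=L/\ell$. Now $r$ and $r_0$ are bounded away from zero. Let $x_j\in A$ be an $s$-isolated point of class 1. By (F2) there are two possibilities.

- If $b_j\ge1/2$, consider $A\cap[x_j-r,x_j+r]$. It has length at least $ar$ and contains at most $\zeta r\ell$ zeros by Lemma 2(b). So it is tame.
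- If $Cg(x_j)\ge2$, consider $A\cap[x_j-ar_0,x_j+ar_0]$, which has length at least $ar_0$. By (15), (5), and Jensen's formula, it eventually contains at most $Kr_0\ell/\log(1/a)$ zeros. So it is tame for small $a$.

By Lemma 1, the points $x_j$ become dense in $A$. Hence these intervals eventually cover $A$.

*Step 4: contradiction.* A finite family of intervals has a subfamily with the same union that covers no point more than twice. So the covered part of $A$ contains at most $2\zeta\ell$ zeros of $g$.

Consider the union of $A\cap\{g\le0\}$ and the exceptional intervals. It has at most $2\zeta\ell+2\zeta^2\ell+2$ components. Its mass is eventually below $(\zeta/4)^2$, so by (10) it contains at most $\zeta\ell/2$ gaps. It therefore contains at most $3\zeta\ell$ training points.

This holds for $c=2$ and $c=3$, so class 1 wins at all but $0.06\mu\ell$ training points in $A$. By (F1),
$$\frac1\ell\sum_{x_i\in A}\alpha_{i1}\le(0.4-0.6+0.06)\mu+o(1)=-0.14\mu+o(1).$$
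By Lemma 4 and (13), the left side is at least $-\sqrt{3000a}-0.01\mu$. For small $a$ this is a contradiction. □

### 4.2 Choosing Between the Sum and the Maximum

The WW machine behaves differently. Its universal consistency in a suitable hyperparameter regime is due to Doğan, Glasmachers, and Igel [9]. For completeness, here is an argument in our setting. Let $C\le4/(d\ell)$ and
$$f_c=\frac C2\sum_i\big(d\cdot\mathbf 1_{(y_i=c)}-1\big)k_\sigma(x_i,\cdot).$$
This function minimizes the lower bound on (1) obtained by dropping the positive parts in $L^{\rm sum}$. All its differences $f_c-f_{c'}$ are at most 2, so the lower bound is attained and $f$ is the WW solution. Its classifier is the Gaussian kernel rule, which is universally consistent if $\sigma\to0$ and $\ell\sigma^D\to\infty$ [12]. Hold-out selection from any grid of polynomial size containing such hyperparameters is then consistent as well.

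These hyperparameters eventually satisfy (3) and (4). Under Assumption 1, the same choice thus drives the excess risk of the WW machine to zero and keeps that of the CS machine at $\Delta$ or more. The difference can be large. Suppose that the $d-1$ non-optimal classes are equally likely, and let first $\ell$ and then $d$ tend to infinity.

- If $\eta_{(1)}=1-1/\sqrt2$, then $\Delta$ tends to $3-2\sqrt2\approx0.17$.
- If $\eta_{(1)}=1/\sqrt d$, the WW machine has accuracy $1/\sqrt d$. By Corollary 1, the CS machine has accuracy $(2+o(1))/d$, about twice that of guessing.

On the problem of Theorem 2, the WW machine with $\sigma=1$ and $C=1/\ell$ returns exactly the Bayes classifier w.h.p., by the uniform law of large numbers.

The closest earlier work concerns the losses rather than the machines. The role of the majority class for $L^{\max}$ was identified in [6, 7] and studied for structured losses in [16]. Wang and Scott [17] characterized the minimizers of $L^{\rm sum}$, motivated by experiments in [9] in which the CS machine did badly without a majority class. A proof of universal consistency of the CS machine was proposed in [18] and withdrawn in an erratum. We know of no earlier lower bound for the trained machine on distributions with a density.

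## 5 Discussion

For Gaussian kernels and large samples, the question from [1] has an answer in terms of the actual 0-1 risk, and it favors the sum. Penalizing only the largest violation limits the false alarms for each class to the frequency of that class. When all classes are improbable, this forces the machine to predict them roughly in proportion to their probabilities.

The main tool is Lemma 2. Controlling the zeros of an analytic function through its growth is classical (e.g., [19]). What the lemma adds is that a single isolated training point, together with the box constraints on the coefficients, supplies the lower bound that this control needs. Lemmas 1–3 use nothing about the machine beyond (F2), so they may be useful for other losses. Inconsistency for every kernel width was previously shown for interpolation under the squared loss [20, 21], where the solution has a closed form.

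The results have limits. They concern Gaussian kernels and machines without offsets. They are asymptotic, and the constants are poor because isolated points are rare. Unrestricted values of $C$ are covered only for the problem of Theorem 2, whose proof relies on Descartes' rule. Whether Corollary 2 holds without a bound on $C$, for all such distributions and in all dimensions, remains open.
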